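# Phase-Only Arrays Match Sector Beampatterns at the Optimal Mean-Square Rate, up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phase-only beamforming asks an array with equal-amplitude weights to reproduce a prescribed beampattern. For a sector beam from a uniform linear array of $N$ antennas, the classical chirp design leaves a mean-square error of order $N^{-1/2}$, while weights with free amplitudes reach order $1/N$. This paper shows that the unit-modulus constraint accounts for at most a polylogarithmic part of this gap. For every fixed piecewise-constant magnitude target, with the overall scale and the phase response left free, there exist unit-modulus weights with mean-square error $\mathcal{O}(N^{-1}\log^5 N)$. If the target has a jump, no weights of any kind improve on order $1/N$. The omnidirectional case gives unit-modulus sequences with integrated sidelobe level $\mathcal{O}(N\log^{10}N)$, where the best earlier bound known to us is of order $N^{3/2}$. The proof combines the Borsuk–Ulam theorem with a conservation law for Fresnel propagation. It establishes existence and does not give an efficient algorithm.**

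***Index Terms*—Unit-modulus least squares, phase-only beamforming, sector beams, merit factor, unimodular polynomials, Blaschke products.**

## I. Introduction

A large array is much cheaper to build when all antennas share one amplifier and differ only in phase. Such an array forms a pencil beam without loss. Covering a sector is harder, because the usual way to widen and flatten a beam is to taper the amplitudes.

Tranter, Sidiropoulos, Fu and Swami [1] posed this task as a unit-modulus least squares (ULS) problem. They added two degrees of freedom, an overall scale and a free phase response, and proposed gradient projection algorithms. Their experiments show that the free phase response helps substantially for sector beams. Their analysis concerns stationary points, so it leaves open how small the optimal error is, and hence how much accuracy a phase-only array must give up.

The classical answer is the chirp, whose error is of order $N^{-1/2}$. Free amplitudes give order $1/N$. If the chirp were near-optimal, a phase-only array would need about $N^2$ antennas to match an ordinary array of $N$. A count of parameters seems to support pessimism, since $N$ phases must control a power pattern with about $2N$ real coefficients.

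**Contributions:** We determine the exponent of the optimal error.

- For every fixed nonconstant sector pattern, the optimal phase-only error lies between constant multiples of $1/N$ and $N^{-1}\log^5N$. The lower bound also holds with free amplitudes.
- For every length $N$, there is a unit-modulus sequence with merit factor at least $cN/\log^{10}N$. The known families attain order $\sqrt N$.

The results concern mean-square error and continuous phases. They are asymptotic existence statements, so no simulations are reported.

**Notation:** We write $j=\sqrt{-1}$, $\bar z$ for the conjugate, and $1_S$ for an indicator. The norm $\|\cdot\|_{\mathbb T}$ is the $L^2$ norm for $d\theta/2\pi$ on the circle. On the line, $\|\cdot\|$ is the $L^2$ norm, $\hat f(\xi)=\int f(x)e^{-2\pi jx\xi}dx$, and $D=(2\pi j)^{-1}d/dx$. Also $\|f\|_{H^1(Z)}^2=\int_Z(|f|^2+|f'|^2)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

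## II. Motivation, Problem Statement and Prior Art

### A. Motivation and Problem Formulation

A uniform linear array with weights $\mathbf w\in\mathbb C^N$ has response
$$P_{\mathbf w}(\theta)=\sum_{k=0}^{N-1}w_ke^{jk\theta}$$
at spatial frequency $\theta$. The transmit design problem [1, eq. (15)] uses a grid $\theta_i=2\pi i/M$ and target magnitudes $y(\theta_i)\ge0$. Once the free phase response is optimized out,it reads
$$\min_{s\in\mathbb C,\ |w_k|=1}\ \sum_{i=0}^{M-1}\big(y(\theta_i)-|sP_{\mathbf w}(\theta_i)|\big)^2. \tag{1}$$
Users lie between grid points too, so we study the dense-grid version
$$E_N(y)=\inf_{s\in\mathbb C,\ |w_k|=1}\big\|\,y-|sP_{\mathbf w}|\,\big\|_{\mathbb T}^2. \tag{2}$$
Let $E_N^{\rm free}(y)\le E_N(y)$ be the same infimum over all $\mathbf w\in\mathbb C^N$.

A *sector pattern* is a function $y=\sum_{k=1}^Ky_k1_{S_k}$, where $y_k>0$ and the $S_k$ are disjoint arcs of lengths $2\pi\beta_k>0$. This includes the sector experiment of [1] and the omnidirectional pattern $y\equiv1$. Truncating the Fourier series of a fixed sector pattern gives $E_N^{\rm free}(y)=\mathcal O(1/N)$.

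### B. Prior Art: Chirps and Others

The stationary-phase method [2] sweeps the local steering direction across the sector. The Fresnel ripples at the ends of the sweep leave an error of order $N^{-1/2}$. Du [3] gives a recent treatment of flat-top beams, including step-chirp variants. Numerical designs appear in [1], [4], and local convergence of gradient projection is analyzed in [5]. We know of no proved bound for (2) below order $N^{-1/2}$ for any sector pattern.

The omnidirectional case is classical. Littlewood [6] asked how slowly $\||P_{\mathbf w}|^2-N\|_{\mathbb T}^2$ can grow. Schmidt [7] showed that it is asymptotic to $(2/\pi)N^{3/2}$ for the chirp and to $(4/\pi^2)N^{3/2}$ for Frank sequences, and asked whether one can do better. Numerical optimization improves on these codes at finite lengths [8]. Newman [9] obtained a mean value of $|P_{\mathbf w}|$ of at least $\sqrt N-C$.

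Bombieri and Bourgain [10], refining Kahane's ultraflat polynomials, obtained $|P_{\mathbf w}|=\sqrt N+\mathcal O(N^{7/18+\varepsilon})$ uniformly. That is a stronger norm than ours, but the resulting mean-square bound is weaker than the chirp's.

Our proof borrows three devices. Applying Borsuk's theorem to Blaschke products is due to Fisher and Micchelli [11]. The dimension loss in Lemma 1 reflects the logarithmic transition region of time-frequency limiting [12]. Lemma 5 uses hole filling [13], together with a phase quantization argument of the kind familiar from Ginzburg–Landau theory.

## III. Proposed Construction

### A. The Optimal Rate

**Theorem 1:** Let $y$ be a sector pattern and $N\ge2$.

a) (Achievability) We have
$$E_N(y)\le C\,\|y\|_{\mathbb T}^2\Big(\sum_{k=1}^K\frac1{\beta_k}\Big)\frac{\log^5N}{N}.$$
In particular, $E_N(1_S)\le CN^{-1}\log^5N$ for every arc $S$, whatever its width.

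b) (Converse) If $y$ is not almost everywhere constant, then $E_N^{\rm free}(y)\ge c_y/N$ for some $c_y>0$ depending only on $y$.

The proof is completed in Appendix E.

**Remark 1:** Part a) carries over to (1). Shift the grid by a uniformly random $\tau\in[0,2\pi/M)$. The mean cost per grid point is then the integral in (2). The shift changes at most $4K$ target values, and it is absorbed by $w_k\mapsto w_ke^{jk\tau}$. Hence the value of (1), divided by $M$, is at most $2E_N(y)+8K\|y\|_\infty^2/M$.

### B. Continuous-Aperture Formulation

Let $U_t$ be the unitary Fourier multiplier $e^{-j\pi t\xi^2}$, and put $U=U_1$. Write $u_t=U_tu$. Then
$$\partial_tu_t=\frac{j}{4\pi}u_t'',\qquad \overline{Uu}=U^{-1}\bar u. \tag{3}$$
The kernel of $U$ is $e^{-j\pi/4}e^{j\pi x^2}$. Thus $|Uu|$ is the magnitude of the Fourier transform of $e^{j\pi x^2}u(x)$, and $u$ describes a modulation of the chirp. Theorem 1 follows by sampling the function in the next statement.

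**Proposition 1:** For all sufficiently large $L$ there is $u^\star\in L^2(\mathbb R)$ with
$$\big\||u^\star|-1_{[0,L]}\big\|^2+\big\||Uu^\star|-1_{[0,L]}\big\|^2\le C\,\frac{\log^5L}{L}.$$

The plain chirp, $u=1_{[0,L]}$, has an error of constant order at each edge. We first construct one accurate edge and then join it to its mirror image.

### C. Constructing One Edge

Let $\ell$ be a large integer and $\Lambda$ an integer with $\sqrt\ell\le\Lambda\le\ell$. Put $I=[0,\ell]$ and $n=\ell\Lambda$. Let $\mathcal T$ be the complex span of $e^{2\pi jkx/\ell}$ for $-n\le k<n$. Its real dimension is $4n$.

We seek a function with $Uu=\bar u$, so that its two magnitudes agree automatically. The first lemma provides a large linear space of candidates.

**Lemma 1:** There are an integer $1\le F\le C\log^2\ell$ and a real subspace $\mathcal G\subset\mathcal T$ of dimension at least $2(n-F)$ with the following properties. For every $g\in\mathcal G$ with $\|g\|_{L^2(I)}\le\ell$:

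a) $\int_I\operatorname{Im}(\bar gg')\ge-1$.

b) There is $u$ with spectrum in $[-\Lambda,\Lambda]$, $\|u\|\le2\ell$ and $Uu=\bar u$, such that
$$\|u\|_{L^2(-\infty,0)}+\|u-g\|_{H^1(I)}\le\ell^{-10}. \tag{4}$$

The proof is in Appendix A.

A Blaschke product of degree $\nu$ is a function $e^{j\alpha}\prod_{k=1}^\nu(z-a_k)/(1-\bar a_kz)$ with all $|a_k|<1$. On the unit circle it has modulus one, and its argument is nondecreasing with total increase $2\pi\nu$.

**Lemma 2** (cf. [11])**:** Any $2\nu+1$ real-linear functionals of finitely many Taylor coefficients vanish simultaneously at some Blaschke product of degree at most $\nu$.

To connect the two lemmas, fix a real, smooth, compactly supported function $h$ with
$$h(s)=1-s\ \text{ on }[-2,\tfrac12],\qquad 0\le h\le\tfrac12\ \text{ on }[\tfrac12,1],\qquad h=0\ \text{ on }[1,\infty).$$
Let $H$ be the filter with response $h(\xi/\Lambda)$. For a Blaschke product $B$, define
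$$b(x)=e^{j\phi(x)}=e^{-2\pi j\Lambda x}B(e^{2\pi jx/\ell}),\qquad g=Hb,$$
where $\phi$ is smooth and real. Then $g\in\mathcal T$, and
$$\phi'\ge-2\pi\Lambda,\qquad |g|\le C,\qquad |g'|\le C\Lambda. \tag{5}$$

The requirement $g\in\mathcal G$ amounts to at most $2(n+F)$ real-linear conditions on the first $2n$ Taylor coefficients of $B$. By Lemma 2 it holds for some $B$ of degree at most $n+F$. **Fix this $B$, the associated $b$ and $g$, and the function $u$ from Lemma 1.** The winding number of $b$ is at most $F$, so
$$\int_I\big(\phi'-\operatorname{Im}(\bar gg')\big)\le2\pi F+1. \tag{6}$$

The filter amplifies negative frequencies and attenuates positive ones. It therefore lowers the mean frequency of any signal that it changes appreciably. By (6), it can have changed $b$ only a little. We need a local form of this observation.

Fix a smooth nondecreasing $\vartheta$, equal to $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. For integers $i<k$, put
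$$Z_i=[i,i+1],\qquad \sigma_i(x)=\sin^2\vartheta(x-i),\qquad \zeta_{i,k}(x)=\sin\vartheta(x-i)\cos\vartheta(x-k).$$
Then $\zeta_{i,k}^2=\sigma_i-\sigma_k$. Define
$$\Theta(i,k)=\int\zeta_{i,k}^2\big(\phi'-\operatorname{Im}(\bar gg')\big),\qquad \varrho=\frac{|g'|^2}{\Lambda}+\Lambda|b-g|^2.$$

**Lemma 3:** For integers $0\le i<k\le\ell$,
$$\Theta(i,k)\ge c\int\zeta_{i,k}^2\,\varrho-\frac C\Lambda.$$

Lemmas 2 and 3 are proved in Appendix B. The quantity $\Theta$ is additive over adjacent intervals. By periodicity, $\Theta(0,\ell)$ is the integral in (6), and $\int\zeta_{0,\ell}^2\varrho=\int_I\varrho$. Hence $\int_I\varrho\le CF$, and (4) gives
$$\big\||u|-1_I\big\|_{L^2(-\infty,\ell)}^2\le CF/\Lambda. \tag{7}$$

### D. Joining the Two Edges

To attach $u$ to its mirror image, we need a place where it is almost constant. For $0\le i<\ell$, define
$$q_i=\int_0^1\!\!\int_{Z_i}|u_t'|^2\,dx\,dt+\Lambda\int_{Z_i}\varrho+\frac1\Lambda.$$

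**Lemma 4:** For each such $i$ there is $\epsilon_i\in\{\pm1\}$ with
$$\int_0^1\|u_t-\epsilon_i\|_{H^1(Z_i)}^2dt+\sup_{Z_i}\big(|u-\epsilon_i|^2+|g-\epsilon_i|^2\big)\le Cq_i.$$

**Lemma 5:** There is an absolute $c_0>0$ such that, for large $\ell$ and $\Lambda=\lfloor c_0\ell/\log^3\ell\rfloor$, some $i$ has $q_i\le C/\Lambda$.

Averaging alone does not give Lemma 5. The extra ingredient is that, between two nearly constant cells, $\Theta$ is close to an integer multiple of $\pi$. Where $\Theta$ is small, that integer is zero, and the estimate can be iterated. These lemmas are proved in Appendix C, and Proposition 1 in Appendix D.

## IV. Application to Radar Code Design

Code design is another application of ULS named in [1]. Let $r_k=\sum_iw_{i+k}\bar w_i$ be the aperiodic autocorrelation. The integrated sidelobe level is
$$\mathrm{ISL}=\sum_{k=1}^{N-1}|r_k|^2=\tfrac12\big\||P_{\mathbf w}|^2-N\big\|_{\mathbb T}^2,$$
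and the merit factor is $N^2/(2\,\mathrm{ISL})$.

**Corollary 1:** For every $N\ge2$ there is a unit-modulus $\mathbf w\in\mathbb C^N$ with
$$\mathrm{ISL}\le CN\log^{10}N,\qquad \int_0^{2\pi}|P_{\mathbf w}|\,\frac{d\theta}{2\pi}\ge\sqrt N-\frac{C\log^5N}{\sqrt N}.$$

The proof is in Appendix E. The root-mean-square sidelobe of these codes is polylogarithmic in $N$, compared with order $N^{1/4}$ for chirp and Frank codes. The first bound answers the question in [7], and the second sharpens [9]. We do not claim that either is optimal, since Theorem 1 b) excludes constant targets.

## V. Conclusion

For every fixed nonconstant sector pattern, the scaled, free-phase design problem of [1] has optimal dense-grid error $N^{-1+o(1)}$, with or without the unit-modulus constraint. The $N^{-1/2}$ error of the chirp is therefore a limitation of that particular design. It remains open whether the logarithms are needed, and whether gradient projection or any other efficient method attains this rate.

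## Appendix A: Proof of Lemma 1

*Step 1: A low-rank criterion.* Let $\Phi$ be an analytic map from $\{\operatorname{Re}t>0\}$ to a Hilbert space, with $\|\Phi(t)\|\le\ell(1+1/\operatorname{Re}t)$. Cover $[\ell^{-100},2\ell]$ by $\mathcal O(\log\ell)$ intervals $[a,2a]$ with $a\ge\ell^{-100}$. On each, expand $\Phi$ about $3a/2$. Cauchy's estimate on the disc of radius $a$ bounds the remainder after $r$ terms by $C\ell^{101}2^{-r}$. So all these values $\Phi(t)$ lie within $\ell^{-100}$ of one subspace of dimension $\mathcal O(\log^2\ell)$.

Now consider an operator $f\mapsto\int\Phi\,d\mu_f$. Suppose the measure $\mu_f$ is linear in $f$, is supported in $[\ell^{-100},2\ell]$, and has total variation at most $\ell\|f\|$. Then this operator is within $\ell^{-99}$ of one of rank $\mathcal O(\log^2\ell)$.

*Step 2: Three operators.* Let $e_k=\ell^{-1/2}e^{2\pi jkx/\ell}1_I$. Let $\Pi$ project $L^2(\mathbb R)$ onto $\mathcal V=\operatorname{span}\{e_1,\dots,e_{n-1}\}$, and let $Q$ project onto functions with spectrum in $[0,\Lambda]$. We claim that each of
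$$T_1=(1-Q)\Pi,\qquad T_2=(1_I-\Pi)Q,\qquad T_3=1_{(-\infty,0)}UQ\Pi$$
is within $\delta=\ell^{-40}$ of an operator of rank $\mathcal O(\log^2\ell)$.

Note that $\hat e_k(\xi)=\alpha(\xi)/(\xi-k/\ell)$, where $\alpha(\xi)=(1-e^{-2\pi j\ell\xi})/(2\pi j\sqrt\ell)$ satisfies $|\alpha|\le1$.

For $T_1$, apply Step 1 twice. On $\xi<0$, use $\Phi(t)=\alpha(\xi)/(\xi-t)$ at the points $t=k/\ell$. On $\xi>\Lambda$, use $\Phi(t)=\alpha(\xi)/(\xi-\Lambda+t)$ at $t=\Lambda-k/\ell$. The absolute values of the coefficients of $\Pi f$ sum to at most $\sqrt n\|f\|\le\ell\|f\|$.

The coefficients of $T_2f$ are
$$\int_0^\Lambda\frac{\hat f(\xi)\overline{\alpha(\xi)}}{\xi-k/\ell}\,d\xi,\qquad k\le0\ \text{ or }\ k\ge n.$$
The indices $0$ and $n$ contribute rank at most two. For the rest, use the square-summable sequence $\Phi(t)=(1/(t+i/\ell))_{i\ge0}$. Take $t=\xi+1/\ell$ for $k<0$, and $t=\Lambda-\xi+1/\ell$ for $k>n$.

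For $T_3$, the kernel of $UQ$ from a point $s>0$ to a point $x<0$ is
$$\int_0^\Lambda e^{-2\pi jr\xi-j\pi\xi^2}d\xi,\qquad r=s-x>0.$$
We have $|e^{-j\pi\xi^2}|\le1$ on the half-strip $0\le\operatorname{Re}\xi\le\Lambda$, $\operatorname{Im}\xi\le0$. Moving the contour to its two vertical sides writes the kernel as $\kappa_0(r)+e^{-2\pi j\Lambda r}\kappa_1(r)$, where
$$\kappa_i(r)=\int_0^\infty e^{-2\pi r\tau}a_i(\tau)\,d\tau,\qquad |a_i|\le1.$$
These functions are analytic for $\operatorname{Re}r>0$ and bounded by $1/\operatorname{Re}r$. Apply Step 1 with $\Phi(t)=\kappa_i(t-\cdot)\in L^2(-\infty,0)$. The exponential splits into unit-modulus factors in $s$ and $x$, which do not affect the bounds.

This handles $s\ge\ell^{-100}$. The remaining part of $\Pi f$ has norm at most $\ell^{-49}\|f\|$, because $\|\Pi f\|_\infty\le\sqrt\Lambda\|f\|$. The claim follows.

*Step 3: The subspace.* For $p\in\mathcal V$, put
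$$v=Qp,\qquad z=Uv,\qquad p^\sharp=\Pi z.$$
Let $\mathcal W\subset\mathcal V$ be the complex subspace on which $p(0)=p^\sharp(0)=0$ and the low-rank parts of $T_1p$, $T_1p^\sharp$, $T_2z$ and $T_3p$ vanish. Its complex dimension is $n-F$, with $1\le F\le C\log^2\ell$. For $p\in\mathcal W$,
$$\|v-p\|\le\delta\|p\|,\qquad \|Qp^\sharp-p^\sharp\|\le\delta\|p\|,\qquad \|z-p^\sharp\|_{L^2(-\infty,\ell)}\le2\delta\|p\|. \tag{8}$$

Let $\mathcal G$ consist of the periodic extensions of $g=p+\overline{p^\sharp}$ for $p\in\mathcal W$. The two summands have positive and negative Fourier indices, respectively. Hence $\mathcal G$ has real dimension $2(n-F)$, and $\|p\|\le\|g\|_{L^2(I)}$.

*Part a).* Both $p$ and $p^\sharp$ vanish at $0$ and $\ell$. So they lie in $H^1(\mathbb R)$, and $Dp,Dp^\sharp\in\mathcal V$. Since $U$ commutes with $D$,
$$\langle Dz,z\rangle=\langle Dv,v\rangle=\langle Dp,v\rangle\le\langle Dp,p\rangle+\delta\Lambda\|p\|^2.$$
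The operator $DQ$ is positive semidefinite, and $\langle Dp^\sharp,z\rangle=\langle Dp^\sharp,p^\sharp\rangle$. Therefore
$$0\le\langle DQ(z-p^\sharp),z-p^\sharp\rangle\le\langle Dz,z\rangle-\langle Dp^\sharp,p^\sharp\rangle+\delta\Lambda\|p\|^2.$$
Adding these inequalities gives
$$\int_I\operatorname{Im}(\bar gg')=2\pi\big(\langle Dp,p\rangle-\langle Dp^\sharp,p^\sharp\rangle\big)\ge-4\pi\delta\Lambda\ell^2\ge-1.$$

*Part b).* Set $u=v+\bar z$. It has the stated spectrum and norm, and (3) gives $Uu=z+\bar v=\bar u$. By (8), $\|u-g1_I\|_{L^2(-\infty,\ell)}\le3\ell^{-39}$. Both functions have frequencies in $[-\Lambda,\Lambda]$, so $\|(u-g)''\|_{L^2(I)}\le C\ell^3$. The interpolation inequality $\|f'\|^2\le C\|f\|(\|f\|+\|f''\|)$ on $I$ now gives (4). ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We use the Carathéodory–Fejér theorem [14]. For $\mathbf a\in\mathbb C^{\nu+1}\setminus\{0\}$, consider the bounded analytic functions on the disc whose first $\nu+1$ Taylor coefficients are $\mathbf a$. Exactly one of them, $f_{\mathbf a}$, has least supremum norm, and $B_{\mathbf a}=f_{\mathbf a}/\|f_{\mathbf a}\|_\infty$ is a Blaschke product of degree at most $\nu$.

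The quantity $\|f_{\mathbf a}\|_\infty$ is a norm of $\mathbf a$, so it is continuous. Uniqueness and Montel's theorem then show that every Taylor coefficient of $B_{\mathbf a}$ is continuous in $\mathbf a$. Uniqueness also gives $B_{-\mathbf a}=-B_{\mathbf a}$. The functionals thus define a continuous odd map $S^{2\nu+1}\to\mathbb R^{2\nu+1}$, which has a zero by the Borsuk–Ulam theorem. ∎

*Proof of Lemma 3.* Checking $[-2,\frac12]$ and $[\frac12,\infty)$ separately gives
$$s\big(1-h(s)^2\big)\ge\tfrac1{10}\big(s^2h(s)^2+(1-h(s))^2\big),\qquad s\ge-2. \tag{9}$$
Write $\zeta=\zeta_{i,k}$ and $f=\zeta b$. The Fourier coefficients of $b$ have modulus at most one and lie at frequencies at least $-\Lambda$. Also $|\hat\zeta(\xi)|\le C|\xi|^{-10}$. Hence $|\hat f(\xi)|\le C\ell|\xi|^{-9}$ for $\xi<-2\Lambda$. Since $\ell\le\Lambda^2$, Plancherel's theorem and (9) yield
$$\langle Df,f\rangle-\langle DHf,Hf\rangle\ge\frac X{10}-\frac C\Lambda,\qquad X=\frac{\|DHf\|^2}\Lambda+\Lambda\|f-Hf\|^2. \tag{10}$$

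Let $\kappa$ be the kernel of $H$, and put $r=\zeta g-Hf$. Then
$$r(x)=\int\kappa(s)\big(\zeta(x)-\zeta(x-s)\big)b(x-s)\,ds.$$
The derivative $r'$ equals $\zeta'g$ plus the same integral with $\kappa'$ in place of $\kappa$. We have $\int|s\kappa|\le C/\Lambda$, $\int|s\kappa'|\le C$ and $\|\zeta'\|\le C$. Minkowski's inequality gives $\|r\|\le C/\Lambda$ and $\|r'\|\le C$. Consequently,
$$\big|\langle D(\zeta g),\zeta g\rangle-\langle DHf,Hf\rangle\big|\le2\|r\|\|DHf\|+\|r\|\|Dr\|\le\frac X{20}+\frac C\Lambda.$$

Because $\zeta$ is real, $\Theta(i,k)=2\pi\big(\langle Df,f\rangle-\langle D(\zeta g),\zeta g\rangle\big)$. So (10) gives $\Theta(i,k)\ge cX-C/\Lambda$. Finally,
$$\zeta g'=(Hf)'+r'-\zeta'g,\qquad \zeta(b-g)=f-Hf-r,$$
and therefore $\int\zeta^2\varrho\le CX+C/\Lambda$. ∎

## Appendix C: Proofs of Lemmas 4 and 5

Write $[f]_i=\int\sigma_i'f$. This is a weighted average of $f$ over $Z_i$, and
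$$\int\zeta_{i,k}^2f'=[f]_k-[f]_i. \tag{11}$$

*Proof of Lemma 4.* Put $m(t)=[u_t]_i$. By (3), $m'(t)=-\frac j{4\pi}\int\sigma_i''u_t'$, so $|m(t)-m(0)|\le C\sqrt{q_i}$ on $[0,1]$. Since $m(1)=\overline{m(0)}$, we obtain $|\operatorname{Im}m(0)|\le C\sqrt{q_i}$.

Next, $\sup_{Z_i}|u_t-m(t)|\le\|u_t'\|_{L^2(Z_i)}$. By (4), both $\|u'\|_{L^2(Z_i)}$ and $\|u-b\|_{L^2(Z_i)}$ are at most $C\sqrt{q_i}$. As $|b|=1$, this gives $\big||m(0)|-1\big|\le C\sqrt{q_i}$. Thus $m(0)$ is within $C\sqrt{q_i}$ of some $\epsilon_i\in\{\pm1\}$. The claims follow from these bounds and (4). ∎

*Proof of Lemma 5.* Let $\eta>0$ be a sufficiently small absolute constant, and take $\ell$ large in terms of $\eta$. The constants $C$ below do not depend on $\eta$ or $c_0$.

*Step 1: An interval of small loss.* Split $[0,\ell]$ at integers into $\lceil(2\pi F+1)/\eta\rceil$ nearly equal intervals. By (6) and additivity, one of them, $[i_0,k_0]$, has $\Theta(i_0,k_0)\le\eta$. Its length is at least $c\eta\ell/\log^2\ell$. Put $J=[i_0+1,k_0]$. Apply Lemma 3 to this pair and to the two end pairs $(i_0,i_0+1)$ and $(k_0-1,k_0)$. This gives
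$$\int_J\varrho\le C\eta\le1,\qquad \Theta(i_0+1,k_0-1)\le2\eta. \tag{12}$$

By (5), $|g|$ is $C\Lambda$-Lipschitz. Also $\int_J(|g|-1)^2\le C\eta/\Lambda$. So $|g|\ge\frac12$ on $J$ when $\eta$ is small. Write $g=|g|e^{j\gamma}$ there, with $\gamma$ smooth. Then $|\gamma'|\le2|g'|\le C\Lambda$, and
$$\big|\gamma'-\operatorname{Im}(\bar gg')\big|=\big|1-|g|^2\big|\,|\gamma'|\le C|b-g||g'|\le C\varrho. \tag{13}$$

*Step 2: The phases of $b$ and $g$ stay together.* Let $\omega=\phi-\gamma$. On $J$,
$$\omega'\ge-C\Lambda,\qquad \operatorname{dist}(\omega,2\pi\mathbb Z)\le C|b-g|.$$
We claim that $\omega(x')\ge\omega(x)-1$ whenever $x<x'$ in $J$. Otherwise $\omega$ descends through an interval of length $\frac14$ whose distance from $2\pi\mathbb Z$ is at least $\frac14$. The descent occupies a length of at least $c/\Lambda$, so $\int_J\varrho\ge c$. This contradicts (12).

By (11)–(13), $[\omega]_{k_0-1}-[\omega]_{i_0+1}\le C\eta\le1$. On $J_0=[i_0+2,k_0-1]$, the claim therefore gives
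$$[\omega]_{i_0+1}-1\le\omega\le[\omega]_{k_0-1}+1\le[\omega]_{i_0+1}+2.$$
By (12), $\omega$ is within $0.1$ of $2\pi\mathbb Z$ somewhere in $J_0$. After changing $\gamma$ by a multiple of $2\pi$, we have $|\omega|\le3.1<\pi$ on $J_0$. Hence $|\omega|\le C|b-g|$ there. For $Z_i\subset J_0$, it follows that
$$|[\omega]_i|\le C\|b-g\|_{L^2(Z_i)}\le C\Big(\int_{Z_i}\varrho+\frac1\Lambda\Big)\le Cq_i. \tag{14}$$

*Step 3: Quantization.* We show that
$$\int_{i+1}^k\varrho\le C(q_i+q_k)\qquad\text{whenever }i<k\text{ and }[i,k+1]\subset J_0. \tag{15}$$
By (12), we may assume that $q_i+q_k$ is below a small absolute constant. Write $\zeta=\zeta_{i,k}$.

Equation (3) implies the conservation law
$$\partial_t\operatorname{Im}(\bar u_tu_t')=\frac1{4\pi}\big(\operatorname{Re}(\bar u_tu_t'')-|u_t'|^2\big)'.$$
Multiply by $\zeta^2$, integrate over $x$ and $t\in[0,1]$, and use $u_1=\bar u$. The result is
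$$\int\zeta^2\operatorname{Im}(\bar uu')=R_i-R_k,\qquad R_i=\frac1{8\pi}\int_0^1\big[\operatorname{Re}(\bar u_tu_t'')-|u_t'|^2\big]_i\,dt.$$

In $R_i$, write $\bar u_t=\epsilon_i+(\bar u_t-\epsilon_i)$. By (3), the constant part contributes
$$\frac{\epsilon_i}{8\pi}\int_0^1[\operatorname{Re}u_t'']_i\,dt=\frac{\epsilon_i}2[\operatorname{Im}(u_1-u_0)]_i=-\epsilon_i[\operatorname{Im}u]_i.$$
The rest is $\mathcal O(q_i)$, by one integration by parts and Lemma 4. By (4), replacing $u$ with $g$ costs only $\mathcal O(1/\Lambda)$. Thus
$$\int\zeta^2\operatorname{Im}(\bar gg')=\epsilon_k[\operatorname{Im}g]_k-\epsilon_i[\operatorname{Im}g]_i+\mathcal O(q_i+q_k).$$

On $Z_i$ we have $|g-\epsilon_i|\le C\sqrt{q_i}\le\frac12$. Hence $\gamma=\pi m_i+\epsilon_i\operatorname{Im}g+\mathcal O(q_i)$ there, for a single integer $m_i$. The same holds on $Z_k$. Using (11), the terms linear in $\operatorname{Im}g$ cancel:
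$$\int\zeta^2\big(\gamma'-\operatorname{Im}(\bar gg')\big)=\pi(m_k-m_i)+\mathcal O(q_i+q_k).$$
The left side is $\mathcal O(\eta)$ by (12) and (13), so $m_k=m_i$. Adding $\int\zeta^2\omega'=[\omega]_k-[\omega]_i$ and using (14) gives $\Theta(i,k)\le C(q_i+q_k)$. Lemma 3 now proves (15).

*Step 4: Finite propagation speed.* Choose a smooth $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The function $u_t'$ is obtained from $u'$ by the multiplier $\psi(\xi/\Lambda)e^{-j\pi t\xi^2}$, which has norm at most one.

For $0\le t\le1$ and $|x|\ge4\Lambda$, we have $|x-t\xi|\ge|x|/2$ on its support. Repeated integration by parts bounds its kernel there by $C\Lambda|x|^{-20}$. Also $\|u'\|\le C\Lambda\ell$. If $Y^+$ is the $4\Lambda$-neighborhood of an interval $Y$, it follows that
$$\|u_t'\|_{L^2(Y)}\le\|u'\|_{L^2(Y^+)}+C/\Lambda.$$
Let $Y$ have integer endpoints, with $Y^+\subset I$. Averaging over its cells and using (4) gives
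$$\min_{Z_i\subset Y}q_i\le\frac{C\Lambda}{|Y|}\int_{Y^+}\varrho+\frac C\Lambda. \tag{16}$$

*Step 5: Iteration.* Let $A$ be a large absolute integer. Obtain $J_{r+1}$ from $J_r$ by removing a length $(A+8)\Lambda$ at each end. Apply (16) to the middle interval of length $A\Lambda$ in each removed piece, and apply (15) to the two cells found. This gives
$$\int_{J_{r+1}}\varrho\le\frac CA\int_{J_r}\varrho+\frac C\Lambda\le\frac12\int_{J_r}\varrho+\frac C\Lambda.$$
After $r=\lceil\log_2\Lambda\rceil$ steps, $\int_{J_r}\varrho\le C/\Lambda$. One more use of (16) yields a cell with $q_i\le C/\Lambda$.

The procedure needs $|J_0|\ge CA\Lambda\log\ell$. Since $|J_0|\ge c\eta\ell/\log^2\ell$, this holds when $c_0$ is small enough. ∎

## Appendix D: Proof of Proposition 1

Take $\ell=\lfloor L/2\rfloor$, and take $\Lambda$ and $i$ from Lemma 5. Put $\chi=1-\sigma_i$, and write $\tilde f(x)=f(L-x)$. Define
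$$V(t)=\chi u_t+\tilde\chi\,\tilde u_t+\epsilon_i(1-\chi-\tilde\chi),\qquad u^\star=V(0).$$
Then $V(t)\in L^2(\mathbb R)$ and $V(1)=\overline{u^\star}$.

The function $u^\star$ is symmetric about $L/2$. It equals $u$ on $(-\infty,i]$ and $\epsilon_i$ on $[i+1,L/2]$. On $Z_i$ it is a convex combination of the two. By (7) and Lemma 4,
$$\big\||u^\star|-1_{[0,L]}\big\|^2\le CF/\Lambda.$$

Reflections and constants preserve the differential equation in (3). Hence $\partial_tV-\frac j{4\pi}V''$ is the sum of
$$-\frac j{4\pi}\big(2\chi'u_t'+\chi''(u_t-\epsilon_i)\big)$$
and its mirror image. Duhamel's formula, unitarity of $U_t$ and Lemma 4 give
$$\|Uu^\star-\overline{u^\star}\|^2\le Cq_i\le C/\Lambda.$$
The proposition follows, since $F/\Lambda\le C\log^5L/L$. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

*One sector.* We first show that for every $N\ge1$ and every arc $S$ of length $2\pi\beta$, $0<\beta\le1$, some unit-modulus $\mathbf w$ satisfies
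$$\big\||P_{\mathbf w}|-\sqrt{N/\beta}\,1_S\big\|_{\mathbb T}^2\le C\beta^{-1}\log^5(N+2). \tag{17}$$
A linear phase rotates the pattern, so assume $S=[0,2\pi\beta)$. Put $L=\sqrt{\beta N}$. The left side of (17) never exceeds $2N=2L^2/\beta$, so we may assume that $L$ is large.

Let $\varepsilon^2$ be the bound in Proposition 1. Let $f$ be the projection of $e^{j\pi x^2}u^\star(x)$ onto frequencies in $[0,L]$. The projection removes norm at most $\varepsilon$, so
$$\big\||f|-1_{[0,L]}\big\|\le2\varepsilon,\qquad \big\||\hat f|-1_{[0,L]}\big\|\le\varepsilon.$$
Put $\Delta=L/N$ and $a_k=f((k+\tau)\Delta)$ for $k\in\mathbb Z$. By averaging, some $\tau\in(0,1)$ satisfies
$$\sum_{k\in\mathbb Z}\big(|a_k|-1_{\{0\le k<N\}}\big)^2\le4\varepsilon^2/\Delta.$$

Since $1/\Delta=L/\beta\ge L$, sampling causes no aliasing. For almost every $\theta\in[0,2\pi)$,
$$\Big|\sum_{k\in\mathbb Z}\bar a_ke^{jk\theta}\Big|=\frac1\Delta\Big|\hat f\Big(\frac\theta{2\pi\Delta}\Big)\Big|.$$
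This function is within $\varepsilon/\sqrt\Delta$ of $\Delta^{-1}1_S$ in $\|\cdot\|_{\mathbb T}$.

Set $w_k=\bar a_k/|a_k|$ for $0\le k<N$, with $w_k=1$ if $a_k=0$. Parseval's identity gives
$$\big\||P_{\mathbf w}|-\Delta^{-1}1_S\big\|_{\mathbb T}\le3\varepsilon/\sqrt\Delta.$$
As $\Delta^{-1}=\sqrt{N/\beta}$ and $L\Delta=\beta$, this proves (17).

*Theorem 1 a).* Put $\lambda_k=y_k^2\beta_k/\|y\|_{\mathbb T}^2$. Split the array into consecutive blocks of sizes $N_k\ge0$ with $|N_k-N\lambda_k|\le1$. Apply (17) to each nonempty block and its arc $S_k$.

Since $(\sqrt{N_k}-\sqrt{N\lambda_k})^2\le1$, the response of block $k$ can be written as $G_k+R_k$, where
$$|G_k|=\frac{\sqrt N}{\|y\|_{\mathbb T}}\,y_k1_{S_k},\qquad \|R_k\|_{\mathbb T}^2\le C\beta_k^{-1}\log^5N.$$
By averaging over signs, we can multiply the blocks by $\pm1$ so that $\|\sum\pm R_k\|_{\mathbb T}^2\le\sum\|R_k\|_{\mathbb T}^2$. The $G_k$ have disjoint supports, so $|\sum\pm G_k|=\sqrt N\,y/\|y\|_{\mathbb T}$. Taking $s=\|y\|_{\mathbb T}/\sqrt N$ proves part a).

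*Theorem 1 b).* Let $P=sP_{\mathbf w}$ with arbitrary weights, and put $e=\|y-|P|\|_{\mathbb T}$. Bernstein's inequality gives $\|P'\|_\infty\le N\|P\|_\infty$. So $|P|\ge\frac12\|P\|_\infty$ on an arc of length $1/N$, and hence
$$\|P\|_\infty\le2\|y\|_\infty+2\sqrt{2\pi N}\,e. \tag{18}$$
We may assume $e^2\le1/N$. Then $|P|$ is $C_yN$-Lipschitz, with $C_y$ depending only on $y$. Take a jump of $y$, of height $a>0$. On one side of it, $\big|y-|P|\big|\ge a/4$ along an arc of length $c_y'/N$, with $c_y'>0$ depending only on $y$. Thus $e^2\ge c_y/N$. ∎

*Corollary 1.* Take $\beta=1$ in (17), and put $e=\||P_{\mathbf w}|-\sqrt N\|_{\mathbb T}$, so that $e^2\le C\log^5N$. Apply (18) with $y\equiv\sqrt N$. It gives
$$2\,\mathrm{ISL}\le\big(\|P_{\mathbf w}\|_\infty+\sqrt N\big)^2e^2\le CN(1+e^2)e^2\le CN\log^{10}N.$$
The second claim follows from $e^2=2N-2\sqrt N\int_0^{2\pi}|P_{\mathbf w}|\,d\theta/2\pi$. ∎

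## References

[1] J. Tranter, N. D. Sidiropoulos, X. Fu, and A. Swami, "Fast unit-modulus least squares with applications in beamforming," *IEEE Trans. Signal Process.*, vol. 65, no. 11, 2017.

[2] E. N. Fowle, "The design of FM pulse compression signals," *IEEE Trans. Inf. Theory*, vol. 10, no. 1, 1964.

[3] C. Du, "Sequences for flat-top beams," arXiv:2611.32418, 2026.

[4] B. Kilic, K. Turbic, and S. Stanczak, "Constant-modulus phased-array transmit beamformer design for beampattern matching," arXiv:2612.06126, 2026.

[5] T. Vu, R. Raich, and X. Fu, "On local linear convergence of projected gradient descent for unit-modulus least squares," arXiv:2206.10832, 2022.

[6] J. E. Littlewood, "On polynomials $\sum^n\pm z^m$, $\sum^ne^{\alpha_mi}z^m$, $z=e^{\theta i}$," *J. London Math. Soc.*, vol. 41, 1966.

[7] K.-U. Schmidt, "On a problem due to Littlewood concerning polynomials with unimodular coefficients," *J. Fourier Anal. Appl.*, vol. 19, 2013.

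[8] P. Stoica, H. He, and J. Li, "New algorithms for designing unimodular sequences with good correlation properties," *IEEE Trans. Signal Process.*, vol. 57, no. 4, 2009.

[9] D. J. Newman, "An $L^1$ extremal problem for polynomials," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[10] E. Bombieri and J. Bourgain, "On Kahane's ultraflat polynomials," *J. Eur. Math. Soc.*, vol. 11, 2009.

[11] S. D. Fisher and C. A. Micchelli, "The $n$-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.

[12] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, 1980.

[13] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[14] C. Carathéodory and L. Fejér, "Über den Zusammenhang der Extremen von harmonischen Funktionen mit ihren Koeffizienten und über den Picard-Landau'schen Satz," *Rend. Circ. Mat. Palermo*, vol. 32, 1911.
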